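\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\est}{\widehat{\boldsymbol{\rho}}}
\newcommand{\Dtr}{\mathrm{D}_{\mathrm{tr}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator*{\E}{\mathbf{E}}

\title{A short proof of the optimal lower bound\\ for quantum state tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

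\begin{abstract}
We give an elementary proof of the theorem of Scharnhorst, Spilecki, and Wright that estimating a rank-$r$ state in dimension $d$ to trace distance $\epsilon$ takes $\Omega(rd/\epsilon^2)$ copies. The proof allows arbitrary joint measurements, covers all $d\ge 2$ and $1\le r\le d$, and has explicit constants. For $r\le d/2$ it applies even to projector states. Its main step is one integration by parts against the Haar measure, followed by Cauchy--Schwarz. It uses no representation theory, concentration of measure, packing bound, or entropy inequality.
\end{abstract}

\section{Introduction}

In \emph{quantum state tomography}, an algorithm measures $n$ copies of an unknown state $\rho\in\C^{d\times d}$ and reports an estimate $\est$. It succeeds if the trace distance $\Dtr(\rho,\est)=\frac12\|\rho-\est\|_1$ is at most $\epsilon$. We are interested in how large $n$ must be when $\rho$ is known to have rank at most $r$.

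O'Donnell and Wright~\cite{OW16} gave an algorithm with $n=O(rd/\epsilon^2)$. The matching lower bound came in stages. Haah et al.~\cite{HHJ+16} proved it for $r=d$, and came within a factor of $\log(d/(r\epsilon))$ for general $r$. Wright~\cite{Wri16} proved it for constant $\epsilon$, and Yuen~\cite{Yue23} treated the harder task of learning in fidelity. The question was closed by Scharnhorst, Spilecki, and Wright.

\begin{theorem}[The tomography lower bound, \cite{SSW25}]\label{thm:main}
For all $d\ge2$, all $1\le r\le d$, and all $\epsilon$ below an absolute constant, learning rank-$r$ states in $\C^{d\times d}$ to trace distance $\epsilon$ takes $n=\Omega(rd/\epsilon^2)$ copies.
\end{theorem}

We know of three earlier proofs. The original one first obtains a Bures distance lower bound from Schur--Weyl duality, the Littlewood--Richardson rule, and tail bounds for weak Schur sampling. It then passes to trace distance by a reduction that uses Jordan's lemma, L\'evy's lemma, and an optimal Bures distance tomography algorithm. Chen, Zhang, and Yu~\cite{CZY26} recover the theorem from a lower bound for channel tomography. They take an exponentially large packing, due to Oufkir and Girardi, and show by dimension counting and entropy estimates that its members are hard to distinguish. Nayak and Zhou~\cite{NZ26} recover it from a lower bound for algorithms that measure a limited number of copies at a time (see~\cite{KLMR26} for concurrent work on $r=d$). They use Fisher information and the van Trees inequality, and their proof is the closest to ours.

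Each of these papers proves more than Theorem~\ref{thm:main}. Our aim is a short proof of the theorem itself, starting from linear algebra and the invariance of the Haar measure. It works for all $\epsilon\le 1/25$ and for success probability $2/3$, and so also for the success probability $0.99$ used in~\cite{SSW25}.

\subsection{Projector tomography}

As in~\cite{SSW25}, the hard instances are \emph{rank-$r$ projector states}, the states that are maximally mixed on an $r$-dimensional subspace.

\begin{theorem}[The lower bound for projector states]\label{thm:projector}
For $1\le r\le d/2$, the bound of Theorem~\ref{thm:main} holds even if the input is promised to be a rank-$r$ projector state.
\end{theorem}

This contains \cite[Theorem 5.1]{SSW25}, where $r$ lies between a large constant and a small multiple of $d$. Bures distance between states is at least their trace distance, so the Bures distance lower bounds follow as well. Theorem~\ref{thm:main} for $r>d/2$ follows by using projector states of rank $\lfloor d/2\rfloor$.

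\subsubsection{Proof outline}

Put $m=d-r$ and split $\C^d=\C^r\oplus\C^m$. We tilt the subspace $\C^r$ towards $\C^m$ by a \emph{known} angle, whose sine is $s=\Theta(\epsilon)$. Only the direction of the tilt is unknown. It is a Haar random isometry $\bU:\C^r\to\C^m$. Haah et al.~\cite{HHJ+16} draw one of their packings from this family of states, and the hard isometries of~\cite{CZY26} have the same form. We keep the whole family and track one number: the expected \emph{correlation} $\frac1r\operatorname{Re}\tr(\bV^\dagger\bU)$ between $\bU$ and a guess $\bV$.

\paragraph{Step 1: few copies give small correlation.}
Consider first a qubit, where $U=e^{i\phi}$ is a phase. If a measurement returns the guess $e^{i\theta}$ with probability $p_\theta(\phi)$, then integration by parts gives
\[
\int_0^{2\pi}\sum_\theta p_\theta(\phi)\cos(\phi-\theta)\,\frac{\mathrm d\phi}{2\pi}
=-\int_0^{2\pi}\sum_\theta p_\theta'(\phi)\sin(\phi-\theta)\,\frac{\mathrm d\phi}{2\pi}.
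\]
So a guess can be correlated with the truth only if its distribution moves when the truth does. Changing $\phi$ affects only a component of weight $s^2$ in each copy, and this limits $\sum_\theta|p'_\theta|$ to $2s\sqrt n$. In general we do the same thing along each of the $m^2$ generators of the unitary group $U(m)$ and add up the results. This bounds the expected correlation by $2s\sqrt{n/(rm)}$.

\paragraph{Step 2: tomography gives large correlation.}
The off-diagonal block of the state is a known multiple of $\bU$. When $s=15\epsilon$, an $\epsilon$-accurate estimate of the state therefore yields a guess with constant correlation. Comparing with Step~1 gives $n=\Omega(rm/\epsilon^2)$.

\medskip
The ingredients have a long history. Integration by parts followed by Cauchy--Schwarz is the usual proof of the van Trees inequality~\cite{GL95}, and it also underlies score attacks in differential privacy~\cite{CWZ23}. Wahl~\cite{Wah20,Wah21} developed such inequalities on compact groups, for classical principal component analysis. Lemma~\ref{lem:speed} is a form of the standard bound on Fisher information by the variance of the generator~\cite{BC94}, and we prove it in full. Lower bounding the trace norm by duality, as in Step~2, is also standard; see for example~\cite{ADLY25,NZ26}.

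What we add is the observation that running this argument on the set of isometries removes almost all of the work. Nayak and Zhou let the tilt range over an operator norm ball. Even for unrestricted measurements, their argument then has to build a smoothly truncated Gaussian prior on the ball, bound the Fisher information of that prior, control the distortion of the coordinates, and amplify the success probability. The set of isometries has no boundary and has an invariant measure, so nothing is truncated and the prior contributes no term. All of its elements have operator norm one, so no random matrix estimate is needed to reach the trace norm.

\section{Preliminaries}

We fix the following notation.
\begin{itemize}
\item Bold symbols denote random variables.
\item $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_\infty$ are the trace, Frobenius, and operator norms. They satisfy $|\tr(A^\dagger B)|\le\|A\|_2\|B\|_2$ (Cauchy--Schwarz) and $|\tr(AB)|\le\|A\|_\infty\|B\|_1$ (H\"older).
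\item Until Theorem~\ref{thm:general}, we assume $1\le r\le d/2$ and write $m=d-r\ge r$. An \emph{isometry} is a matrix $U\in\C^{m\times r}$ with $U^\dagger U=I_r$.
\item An \emph{$n$-copy algorithm} is any POVM on $(\C^d)^{\otimes n}$ whose outcome $\est$ is a $d\times d$ matrix, not necessarily a state. It \emph{learns $\rho$ to error $\epsilon$} if, on input $\rho^{\otimes n}$, we have $\Dtr(\rho,\est)\le\epsilon$ with probability at least $2/3$.
\end{itemize}

\subsection{The Haar measure}

A \emph{Haar random isometry} $\bU$ consists of the first $r$ columns of a Haar random $m\times m$ unitary. Let $H\in\C^{m\times m}$ be Hermitian, and let $f(U)$ be a polynomial in the entries of $U$ and their conjugates. Define
\[
\partial_H f(U)=\frac{\mathrm d}{\mathrm dt}f(e^{itH}U)\Big|_{t=0}.
\]
By Haar invariance, $\E f(e^{itH}\bU)$ does not depend on $t$. The set of isometries is compact, so we may differentiate under the expectation to get
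\begin{equation}\label{eq:invariance}
\E\big[\partial_H f(\bU)\big]=0.
\end{equation}

\subsection{A basis of Hermitian matrices}

Write $E_{ab}$ for the $m\times m$ matrix units. Let $\calH$ consist of the matrices $E_{aa}$, together with $(E_{ab}+E_{ba})/\sqrt2$ and $i(E_{ab}-E_{ba})/\sqrt2$ for $a<b$. These are Hermitian and form an orthonormal basis of $\C^{m\times m}$. We have
\begin{equation}\label{eq:basis}
\sum_{H\in\calH}H^2=mI_m,
\qquad\text{and}\qquad
\sum_{H\in\calH}|\tr(V^\dagger HU)|^2=r\quad\text{for all isometries }U,V.
\end{equation}
The first identity holds because both matrices indexed by $a<b$ square to $(E_{aa}+E_{bb})/2$. The second is Parseval's identity for the matrix $UV^\dagger$, which has $\|UV^\dagger\|_2^2=r$.

\section{Upper bounds on the correlation}

This section carries out Step~1. Fix $0<s<1$ and let $c=\sqrt{1-s^2}$.

\begin{definition}[The hard states]
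For isometries $U$ and $V$, let
\[
\rho_U=\frac1r\begin{pmatrix}cI_r\\ sU\end{pmatrix}\begin{pmatrix}cI_r\\ sU\end{pmatrix}^{\!\dagger}
=\frac1r\begin{pmatrix}c^2I_r& cs\,U^\dagger\\ cs\,U& s^2\,UU^\dagger\end{pmatrix},
\qquad
\Corr(U,V)=\frac1r\operatorname{Re}\tr(V^\dagger U).
\]
\end{definition}

The $d\times r$ matrix in this definition has orthonormal columns, so $\rho_U$ is a rank-$r$ projector state. Also $\Corr(U,U)=1$, and $|\Corr(U,V)|\le1$ by Cauchy--Schwarz.

\begin{proposition}[Few copies give small correlation]\label{prop:upper}
Let $\{M_V\}_{V\in\calV}$ be a POVM on $(\C^d)^{\otimes n}$, indexed by a finite set $\calV$ of isometries. Let $\bU$ be a Haar random isometry, and let $\bV$ be the outcome of measuring $\rho_{\bU}^{\otimes n}$. Then
\[
\E\big[\Corr(\bU,\bV)\big]\le 2s\sqrt{\frac{n}{rm}}.
\]
\end{proposition}

Write $p_V(U)=\tr(M_V\rho_U^{\otimes n})$ for the probability of outcome $V$. In the sums below, $H$ ranges over $\calH$ and $V$ over $\calV$. We first bound how fast these probabilities can change.

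\begin{lemma}[The outcome distribution moves slowly]\label{lem:speed}
For every isometry $U$ and all complex numbers $a_{H,V}$,
\[
\Big|\sum_{H,V}\partial_Hp_V(U)\,a_{H,V}\Big|
\le 2s\sqrt{nm}\,\Big(\sum_{H,V}p_V(U)\,|a_{H,V}|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\sigma=\rho_U^{\otimes n}$. Replacing $U$ by $e^{itH}U$ conjugates $\rho_U$ by $e^{it(0\oplus H)}$. It therefore conjugates $\sigma$ by $e^{itL_H}$, where
\[
L_H=\sum_{j=1}^n\big((0\oplus H)-\mu_HI_d\big)^{(j)},
\qquad \mu_H=\tr\big((0\oplus H)\rho_U\big),
\]
and the superscript $(j)$ means acting on the $j$-th copy. (Subtracting $\mu_H$ only changes a global phase.) Hence $\partial_Hp_V(U)=i\tr(M_V(L_H\sigma-\sigma L_H))=-2\operatorname{Im}\tr(M_VL_H\sigma)$. Cauchy--Schwarz for the matrices $M_V^{1/2}\sigma^{1/2}$ and $M_V^{1/2}L_H\sigma^{1/2}$ gives
\begin{equation}\label{eq:pointwise}
|\partial_Hp_V(U)|\le2\sqrt{p_V(U)\,q_{H,V}},
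\qquad\text{where } q_{H,V}=\tr(M_VL_H\sigma L_H)\ge0.
\end{equation}
The $n$ terms of $L_H$ act on different factors of the product state $\sigma$, and each has mean zero. So the cross terms in $\tr(L_H^2\sigma)$ vanish, leaving $n\tr((0\oplus H^2)\rho_U)-n\mu_H^2$. Using $\sum_VM_V=I$ and then the first identity in~\eqref{eq:basis}, we get
\begin{equation}\label{eq:total}
\sum_{H,V}q_{H,V}=\sum_H\tr(L_H^2\sigma)
\le n\sum_H\tr\big((0\oplus H^2)\rho_U\big)
=nm\tr\big((0\oplus I_m)\rho_U\big)=nms^2.
\end{equation}
To finish, multiply~\eqref{eq:pointwise} by $|a_{H,V}|$, sum over $H$ and $V$, and apply Cauchy--Schwarz and~\eqref{eq:total}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
For each $H\in\calH$, apply~\eqref{eq:invariance} to $f(U)=\sum_Vp_V(U)\tr(V^\dagger HU)$. By the product rule,
\[
\E\Big[\sum_V\partial_Hp_V(\bU)\tr(V^\dagger H\bU)\Big]
+i\,\E\Big[\sum_Vp_V(\bU)\tr(V^\dagger H^2\bU)\Big]=0.
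\]
The second expectation is $\E[\tr(\bV^\dagger H^2\bU)]$. Summing over $H$ and using $\sum_HH^2=mI_m$, we obtain
\[
m\,\E\big[\tr(\bV^\dagger\bU)\big]
=i\,\E\Big[\sum_{H,V}\partial_Hp_V(\bU)\tr(V^\dagger H\bU)\Big].
\]
For each value $U$ of $\bU$, we apply Lemma~\ref{lem:speed} with $a_{H,V}=\tr(V^\dagger HU)$. The second identity in~\eqref{eq:basis} gives $\sum_{H,V}p_V(U)|a_{H,V}|^2=r$. Thus the right-hand side has absolute value at most $2s\sqrt{nmr}$. Now take real parts and divide by $rm$.
\end{proof}

\section{From trace distance learning to correlation}

This section carries out Step~2.

\begin{proposition}[Tomography gives large correlation]\label{prop:lower}
Let $0<\epsilon\le cs/12$, and suppose an $n$-copy algorithm learns every $\rho_U$ to error $\epsilon$. Then there is a POVM as in Proposition~\ref{prop:upper} with $\E[\Corr(\bU,\bV)]\ge1/6$.
\end{proposition}

\begin{proof}
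Let $U$ and $V$ be isometries. The matrix $Z=\big(\begin{smallmatrix}0&U^\dagger\\ U&0\end{smallmatrix}\big)$ has $\|Z\|_\infty=1$ and $\tr(Z\rho_V)=2cs\Corr(U,V)$. By H\"older's inequality,
\begin{equation}\label{eq:distance}
\Dtr(\rho_U,\rho_V)\ge\tfrac12\tr\big(Z(\rho_U-\rho_V)\big)=cs\,\big(1-\Corr(U,V)\big).
\end{equation}

Next we round the algorithm's output. By compactness, there is a finite list $\calV$ of isometries such that every $\rho_U$ is within trace distance $\epsilon$ of $\rho_V$ for some $V\in\calV$. (The length of the list plays no role.) Run the algorithm, and let $\bV$ be the first $V\in\calV$ with $\Dtr(\est,\rho_V)\le2\epsilon$. If there is none, let $\bV$ be the first element of $\calV$. This procedure is a POVM indexed by $\calV$.

On input $\rho_U^{\otimes n}$, we have $\Dtr(\rho_U,\est)\le\epsilon$ with probability at least $2/3$. In that case the triangle inequality shows that a suitable $V$ exists and that $\Dtr(\rho_U,\rho_{\bV})\le3\epsilon\le cs/4$. Then~\eqref{eq:distance} gives $\Corr(U,\bV)\ge3/4$. In every case $\Corr(U,\bV)\ge-1$. So for each $U$, the expected correlation is at least $\frac23\cdot\frac34-\frac13=\frac16$.
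\end{proof}

\section{Lower bounds for trace distance tomography}

Combining the two steps proves Theorems~\ref{thm:projector} and~\ref{thm:main}, in the following explicit forms. We have not optimized the constants.

\begin{theorem}[Projector states]\label{thm:projector-explicit}
Let $1\le r\le d/2$ and $0<\epsilon\le1/25$. If an $n$-copy algorithm learns every rank-$r$ projector state in $\C^{d\times d}$ to error $\epsilon$, then
\[
n\ge\frac{r(d-r)}{(180\,\epsilon)^2}.
\]
\end{theorem}

\begin{proof}
Take $s=15\epsilon\le3/5$. Then $c\ge4/5$, so $cs\ge12\epsilon$. Propositions~\ref{prop:lower} and~\ref{prop:upper} give $1/6\le30\epsilon\sqrt{n/(rm)}$, which rearranges to the claim.
\end{proof}

\begin{theorem}[Mixed states]\label{thm:general}
Let $d\ge2$, $1\le r\le d$, and $0<\epsilon\le1/25$. If an $n$-copy algorithm learns every state of rank at most $r$ in $\C^{d\times d}$ to error $\epsilon$, then
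\[
n\ge\frac{rd}{6\,(180\,\epsilon)^2}.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:projector-explicit} with rank $k=\min\{r,\lfloor d/2\rfloor\}$, and note that $k\ge r/3$ and $d-k\ge d/2$.
\end{proof}

\begin{remark}[Rank exactly $r$]
The same bound holds if the algorithm is only required to learn states of rank exactly $r$, because it then also learns every state $\rho$ of smaller rank. To see this, take any $\delta>0$ and a rank-$r$ state $\rho'$ with $\Dtr(\rho,\rho')\le\delta$. The inputs $\rho^{\otimes n}$ and $(\rho')^{\otimes n}$ are within trace distance $n\delta$. So on input $\rho^{\otimes n}$,
\[
\Pr\big[\Dtr(\rho,\est)\le\epsilon+\delta\big]\ge\Pr\big[\Dtr(\rho',\est)\le\epsilon\big]\ge 2/3-n\delta.
\]
Letting $\delta$ decrease to $0$ proves the claim.
\end{remark}

\end{document}
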